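# Certifying Global Optimality in High-dimensional Varying-coefficient Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sparse varying-coefficient model, the global minimizer of spline least squares with a truncated $L_1$ penalty is, with high probability, the oracle estimator. We ask when global optimality can be verified from the data at hand. With $n$ observations, Gaussian covariates and $N\le n^{4/7}$ knot intervals, the boundary lies at the penalty level $N^{3/8}/\sqrt n$, up to factors $n^{o(1)}$. This is far above the level $N/n$ beyond which the oracle estimator is optimal. Above the boundary, a polynomial-time check that never accepts a wrong answer accepts the oracle estimator. Below it, no low-degree polynomial certificate can show that the minimum exceeds even a small fixed fraction of its true value. We determine the boundary for $N=n^a$ and every $0<a<1$. Its exponent is piecewise linear in $a$, with infinitely many pieces.

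**Keywords:** certification, global optimality, low-degree polynomials, polynomial spline, quiet planting, truncated $L_1$ penalty

## 1. Introduction

Statistical theory for a non-convex criterion often describes its global minimizer, while an algorithm returns only a candidate. A theorem may say that the two usually agree when the model is correct. It does not tell the analyst whether they agree on a given data set.

We study this gap for the varying-coefficient model of Hastie and Tibshirani (1993). Xue and Qu (2012) fit this model by splines with the truncated $L_1$ penalty (TLP) of Shen, Pan and Zhu (2012), and give conditions under which the global minimizer is the oracle estimator. They note that branch-and-bound can secure the global minimum at extra cost. Such a method must prove that no better solution exists. We ask when this proof can be cheap, and how the answer depends on the number of knots.

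Concave-penalized regression is NP-hard in the worst case (Chen et al., 2017). Exact solvers exist for grouped selection (Hazimeh, Mazumder and Radchenko, 2023), and convex relaxations can be exact once a sufficient ridge term is added (Pilanci, Wainwright and El Ghaoui, 2015). The work closest to ours concerns certifying the restricted isometry property of a random matrix with $m$ rows. Pairwise correlations certify it for sets of nearly $\sqrt m$ columns, and there is strong evidence that this cannot be improved (Koiran and Zouzias, 2014; Wang, Berthet and Plan, 2016; Ding et al., 2021). A spline design consists of $N$ local designs, each with about $m=n/N$ rows. At penalty level $\lambda$, a competing model may contain about $1/\lambda$ covariates. Applying the known certificate in each interval therefore requires $\lambda\gg\sqrt{N/n}$.

This square-root barrier can be passed. It is enough to prove that every set of covariates is well conditioned in *most* intervals, without identifying which ones. We do so by bounding traces of even powers of the local Gram matrices. Such traces are a known tool for restricted isometry (Bandeira et al., 2013). The gain here comes from summing each cyclic product over the intervals before taking absolute values.

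We also prove a matching lower bound by hiding a much better solution in data that look like a sample from the model. This strategy is called quiet planting, and Bandeira, Kunisky and Wein (2020) used it for certification problems. Ding et al. (2021) plant a sparse near-dependence among columns. Kothari et al. (2023) cancel triangle statistics by planting two structures of opposite sign, and their construction is then detected by four-cycles. We use both ideas. In addition, we deform the bulk of the spectrum to cancel as many further moments as it can absorb. This makes the upper and lower bounds meet for every $a$.

Section 2 sets out the model, Section 3 states the results, and Section 4 describes the check. Section 5 discusses their scope. Conditions and proofs are in the appendices.

## 2. Varying-coefficient Model

We observe $n$ independent copies $(\mathbf X_i,U_i,Y_i)$, with $\mathbf X_i\sim N(0,\Sigma)$ in $\mathbb R^d$, $U_i\in[0,1]$ and

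$$Y_i=\sum_{j=1}^d\beta_j(U_i)X_{ij}+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2).\tag{1}$$

Here $d\ge n$, and the set $A_0$ of nonzero coefficient functions has fixed size $d_0$.

Divide $[0,1]$ into $N$ equal intervals $I_1,\dots,I_N$, and put $m=n/N$. Let $\varphi$ be the space of splines of fixed degree $p$ on this partition. We identify a function with its vector of sample values and write $\|v\|_n^2=n^{-1}\sum_i v_i^2$. The criterion of Xue and Qu (2012) is

$$L_n(\mathbf s)=\frac12\Big\|Y-\sum_{j=1}^ds_jX_j\Big\|_n^2+\lambda\sum_{j=1}^d\min\big(\|s_jX_j\|_n/\tau,\,1\big),\qquad \mathbf s\in\varphi^d.\tag{2}$$

Let $L_n^*$ be its minimum. The oracle estimator is the unpenalized spline fit on $A_0$.

## 3. Certification in High-dimensional Data

We work on the scale
$$N=n^{a+o(1)},\qquad\lambda=n^{-b+o(1)},\qquad 0<a<1,\quad 0<b<1-a.$$
Conditions (C1)–(C4) are listed in Appendix A. The first theorem says that the claim to be certified is true throughout this range.

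**Theorem 1** *Under (C1)–(C4), the oracle estimator is the unique global minimizer of (2) with probability tending to 1, and $L_n^*\to\sigma^2/2$ in probability.*

Results of this type are familiar (Zhang and Zhang, 2012). We include a proof because condition (C9) of Xue and Qu (2012), applied to the empty set, forces $d=o(n)$.

For integers $q\ge1$, define

$$u_q=\frac{q(1-a)}{q+1},\qquad v_q=\frac{1-a}2+\frac a{4q},\qquad \zeta(a)=\max_{q\ge1}\min(u_q,v_q).\tag{3}$$

For $a\le4/7$, this gives $\zeta(a)=1/2-3a/8$.

**Theorem 2** *Fix $q$ and suppose $\tau^2\le\lambda/2$. The check in Section 4.1 takes a candidate set $S$, uses a number of arithmetic operations polynomial in $n$ and $d$, and has the following properties.*

*(i) On every data set, if it accepts $S$, then the least squares fit on $S$ is the unique global minimizer of (2).*

*(ii) Under (C1)–(C4), if $b<\min(u_q,v_q)$, it accepts $A_0$ with probability tending to 1.*

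Thus global optimality can be verified whenever $b<\zeta(a)$. The check does not use $\Sigma$, $\sigma$ or the $\beta_j$. The candidate may come from any consistent selector. Since $d_0$ is fixed, one can also try all sets in order of size.

For the converse we condition on $\mathbf U=(U_1,\dots,U_n)$. We require $\mathbf U$ to be *regular* in the sense of Appendix A, which holds with probability tending to 1.

**Theorem 3** *Assume (C1)–(C4), $\Sigma=I$ and $b>\zeta(a)$. There is $c>0$ such that, for each regular $\mathbf U$, some distribution $Q$ of the covariates and responses has the following properties.*

*(i) For each fixed $\delta>0$ and all large $n$, $Q(L_n^*>\delta)\le\exp(-n^{a/2})$.*

*(ii) For all large $n$, every polynomial $F$ of degree at most $n^c$ in the $X_{ij}$ and $Y_i$ satisfies*
$$\big|\mathbb E_QF-\mathbb E(F\mid\mathbf U)\big|\le n^{-c}\,\{\mathbb E(F^2\mid\mathbf U)\}^{1/2}.$$

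The two bounds can be stated within one class of procedures. Following Kothari et al. (2023, Definition 2.11), call a statistic $F$ a *certificate at level $\delta$* if

- $F\ge1$ on every data set with $L_n^*<\delta\sigma^2/2$, and
- $\mathbb EF^2\to0$ under model (1).

Observing $F<1$ then proves that $L_n^*\ge\delta\sigma^2/2$. The degree of $F$ is its degree as a polynomial in the $X_{ij}$ and $Y_i$. Its coefficients may depend on $\mathbf U$ and on the true model.

**Theorem 4** *Assume (C1)–(C4), $\Sigma=I$ and $d\le n^{O(1)}$. Fix $0<\delta<1$. If $b<\zeta(a)$, there is a certificate at level $\delta$ of bounded degree. If $b>\zeta(a)$, there is $c>0$ such that every certificate at level $\delta$ has degree greater than $n^c$ for all large $n$.*

The transition is abrupt. On one side the exact minimizer can be verified. On the other, low-degree certificates cannot improve on the trivial bound $L_n^*\ge0$ by any constant.

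## 4. Implementation

### 4.1 An Algorithm

The inputs are the data, $\lambda$, a set $S$ of size $k$, an integer $q$ and a constant $0<\kappa<1$. Let $m_\nu$ be the number of observations in $I_\nu$. Put $\pi_\nu=m_\nu/n$ and $\|v\|_\nu^2=m_\nu^{-1}\sum_{U_i\in I_\nu}v_i^2$.

**Step 1.** Reject if some interval contains fewer than $p+1$ distinct $U_i$. Also reject if the least squares fit on $S$, or on some single covariate, is not unique. Otherwise let $\widehat{\mathbf s}$ be the fit on $S$, and let $r$ be its residual vector.

Let $\psi_\nu(u)\in\mathbb R^{p+1}$ list a basis of the polynomials of degree at most $p$ that is orthonormal for $\|\cdot\|_\nu$. For $U_i\in I_\nu$ set $z_i=\mathbf X_i\otimes\psi_\nu(U_i)$. Define

$$G_\nu=\frac1{m_\nu}\sum_{U_i\in I_\nu}z_iz_i^T,\qquad g_\nu=\frac1{m_\nu}\sum_{U_i\in I_\nu}z_ir_i,\qquad \bar g=\max_j\sum_\nu\pi_\nu|g_{\nu,j}|^2.$$

A second subscript $j$ or $B$ selects the block belonging to that covariate or set of covariates.

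**Step 2.** Among matrices with $\kappa I\preceq\Gamma\preceq\kappa^{-1}I$, find one that minimizes the largest absolute entry of $\Gamma-n^{-1}\sum_i\mathbf X_i\mathbf X_i^T$, to within $n^{-1/2}$. This is a semidefinite program, similar to the projection of Datta and Zou (2017). Put $E_\nu=G_\nu-\Gamma\otimes I_{p+1}$.

**Step 3.** For every sequence $w=(w_1,\dots,w_{2q})$ of row indices, with repetitions allowed, compute

$$T_w=\sum_{\nu=1}^N(E_\nu)_{w_1w_2}(E_\nu)_{w_2w_3}\cdots(E_\nu)_{w_{2q}w_1}.$$

Let $\mu_w(\Gamma)$ be the mean of this expression when the $\mathbf X_i$ are redrawn from $N(0,\Gamma)$, with $\mathbf U$ and $\Gamma$ held fixed. Wick's formula evaluates it in $O(n^{2q})$ operations. Let $e(t)$ be the sum of $\mu_w(I)$ over sequences that involve only the first $t$ covariates. Set

$$\Delta=\max_w|T_w-\mu_w(\Gamma)|,\qquad K(t)=(2/\kappa)^{2q}\big[\kappa^{-2q}e(t)+\{(p+1)t\}^{2q}\Delta\big].$$

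**Step 4.** Let $W(x)$ be the sum of the $\min(\lfloor x\rfloor,N)$ largest of the numbers $\pi_\nu(\|r\|_\nu^2+\sum_{j\in S}\|\widehat s_j\|_\nu^2)$. Put $\bar t=\min\{d,\,2k+\|r\|_n^2/(2\lambda)\}$. Accept if

$$\frac4\kappa t\bar g+W\{K(t)\}<\frac{2\lambda t}{k+1}\quad\text{for all integers }1\le t\le\bar t,\tag{4}$$

and

$$\kappa\|\widehat s_j\|_n^2\ge8\lambda(k+1)\quad\text{for all }j\in S.\tag{5}$$

### 4.2 Tuning Parameter Selection

The cycle length $2q$ should be chosen to attain the maximum in (3). Table 1 shows the first four pieces of $\zeta$. Further pieces alternate in the same way and accumulate at $a=1$.

| Range of $a$ | $\zeta(a)$ | Cycle length |
|---|---|---|
| $(0,4/7]$ | $1/2-3a/8$ | 4 |
| $[4/7,2/3]$ | $2(1-a)/3$ | 4 |
| $[2/3,3/4]$ | $1/2-5a/12$ | 6 |
| $[3/4,4/5]$ | $3(1-a)/4$ | 6 |

Table 1: The certification boundary $\lambda=n^{-\zeta(a)}$ for $N=n^a$.

For linear splines, the knot rule of Xue and Qu (2012) gives $a=1/5$. The oracle estimator is then globally optimal for all $b<4/5$, while the certification boundary is $b=17/40$. For cubic splines, the corresponding exponents are $8/9$ and $11/24$.

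## 5. Discussion

Theorems 3 and 4 are unconditional statements about polynomials. Any method that certifies the global minimum when $b>\zeta(a)$, including branch-and-bound, distinguishes $Q$ from the model. Theorem 3 is evidence that this cannot be done in polynomial time, but it is not a proof for all algorithms. Its proof uses only that the penalty vanishes at zero and is at most $\lambda$ per covariate. It therefore also covers the group $L_0$, SCAD and MCP penalties, with $\lambda$ read as the supremum of the penalty.

The check is valid on all data, but its acceptance guarantee assumes Gaussian covariates independent of the index. We have not treated the case $b=\zeta(a)$. The check also computes order $d^{2q}$ cycle sums and has crude constants, so a practical version would need further work.

## Appendix A. Assumptions

(C1) *$U$, $\mathbf X$ and $\varepsilon$ are independent, with the Gaussian laws in Section 2 and fixed $\sigma>0$. The density of $U$ is bounded away from zero and infinity. For a known constant $0<\kappa<1$, $\kappa I\preceq\Sigma\preceq\kappa^{-1}I$.*

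(C2) *$N=n^{a+o(1)}$ with $0<a<1$. Also $d\ge n$ and $\log d=n^{o(1)}$.*

(C3) *$d_0$ is fixed. For $j\in A_0$, $\|\beta_j\|_\infty$ is bounded, $\int\beta_j^2$ is bounded away from zero, and some $s_j^0\in\varphi$ satisfies $\|\beta_j-s_j^0\|_\infty^2\le n^{o(1)}/m$.*

(C4) *$\lambda=n^{-b+o(1)}$ with $0<b<1-a$, and $0<\tau^2\le\lambda/2$.*

Condition (C1) covers the simulation design of Xue and Qu (2012), and their (C8) implies our bound on $\tau$ for large $n$. The approximation in (C3) holds if $\beta_j$ has $p+1$ bounded derivatives and $a\ge1/(2p+3)$.

Call $\mathbf U$ *regular* if, for all $\nu$ and all polynomials $h$ of degree at most $p$,
$$m/C_0\le m_\nu\le C_0m,\qquad \sup_{I_\nu}h^2\le C_0\|h\|_\nu^2.$$
For a large constant $C_0$, this has probability tending to 1. To see this, split each interval into $2p+2$ equal parts. By Chernoff's bound, all parts contain order $m$ observations. Then apply Lagrange interpolation at the observation minimizing $|h|$ in every second part.

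## Appendix B. Outline of Proofs

Lemmas 5–7 are deterministic. They reduce global optimality to a bound on the number of ill-conditioned intervals. Lemmas 8 and 9 estimate the quantities in the check. Lemma 10 makes a Gaussian matrix singular while preserving its first $2q-1$ spectral moments. Lemma 11 shows that polynomials in a few columns barely detect this change.

Probabilities below are conditional on a regular $\mathbf U$, and bounds are uniform over such $\mathbf U$. Constants may depend on $q$ and on the fixed quantities in (C1)–(C4). We write $x\lesssim y$ for $x\le n^{o(1)}y$, and put $f^0=\sum_{j\in A_0}s_j^0X_j$. We use three published results.

- **(H)** A polynomial $F$ of degree $k$ in Gaussian variables satisfies $\|F\|_{L^\gamma}\le(\gamma-1)^{k/2}\|F\|_{L^2}$ for $\gamma\ge2$ (Janson, 1997, Chapter 5).
- **(DS)** Let $\Xi$ be an $M\times\ell$ standard Gaussian matrix, with $\ell\le M$. With probability at least $1-2e^{-x^2/2}$, all its singular values are within $\sqrt\ell+x$ of $\sqrt M$ (Davidson and Szarek, 2001).
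- **(BY)** If $\ell\to\infty$ and $\ell/M\to0$, the empirical spectral distribution of $(\Xi^T\Xi-MI)/\sqrt{M\ell}$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

## Appendix C. Technical Lemmas

The first lemma is a group version of a known exact-penalty property (Soubies, Blanc-Féraud and Aubert, 2017).

**Lemma 5** *The minimum of (2) is attained. If $\tau^2\le\lambda/2$, no global minimizer has $0<\|s_jX_j\|_n<\tau$.*

Proof: The criterion is the minimum over sets $A$ of
$$\tfrac12\Big\|Y-\sum_js_jX_j\Big\|_n^2+\lambda|A|+\frac\lambda\tau\sum_{j\notin A}\|s_jX_j\|_n,$$
and each of these functions attains its minimum.

Suppose $x=\|s_jX_j\|_n\in(0,\tau)$, and hold the other components fixed. Let $z$ be the norm of the projection of the partial residual onto $\varphi X_j$. After subtracting a term free of $s_j$, the criterion is at least $(z-x)^2/2+\lambda x/\tau$. Taking $s_j=0$ gives $z^2/2$, and taking the projection gives at most $\lambda$. If $z\le\lambda/\tau$, the lower bound exceeds $z^2/2$. If $z>\lambda/\tau$, it is at least $\lambda z/\tau-\lambda^2/(2\tau^2)>\lambda$. ■

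Call the interval $I_\nu$ *bad for $B$* if $\|E_{\nu,B}\|_{op}>\kappa/2$, and *good* otherwise.

**Lemma 6** *Let $\kappa I\preceq\Gamma\preceq\kappa^{-1}I$ and $|B|=t$. At most $K(t)$ intervals are bad for $B$. Moreover, let $r$ be any vector, with $\bar g$ computed from it, and let $h=\sum_{j\in B}h_jX_j$ with $h_j\in\varphi$. Then*

$$\|r-h\|_n^2-\|r\|_n^2\ge\frac\kappa4\sum_{\nu\ \rm good}\pi_\nu\sum_{j\in B}\|h_j\|_\nu^2-\frac4\kappa t\bar g-\sum_{\nu\ \rm bad}\pi_\nu\|r\|_\nu^2.\tag{6}$$

Proof: The number of bad intervals is at most $(2/\kappa)^{2q}\sum_\nu\operatorname{tr}E_{\nu,B}^{2q}$. This sum of traces equals the sum of $T_w$ over the $\{(p+1)t\}^{2q}$ sequences within $B$.

For covariates redrawn from $N(0,\Gamma)$, we can write

$$E_{\nu,B}=(\Gamma_B^{1/2}\otimes I)\,E^0_{\nu,B}\,(\Gamma_B^{1/2}\otimes I),\tag{7}$$

where $E^0_\nu$ is the same matrix for covariance $I$. The Schatten norm inequality now bounds the sum of $\mu_w(\Gamma)$ within $B$ by $\kappa^{-2q}e(t)$. This proves the first assertion.

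On $I_\nu$, the values of $h$ are $\theta^Tz_{i,B}$ for a vector $\theta$ with $|\theta|^2=\sum_j\|h_j\|_\nu^2$. On a good interval $G_{\nu,B}\succeq\kappa I/2$, so
$$\|r-h\|_\nu^2-\|r\|_\nu^2=\theta^TG_{\nu,B}\theta-2\theta^Tg_{\nu,B}\ge\frac\kappa4|\theta|^2-\frac4\kappa|g_{\nu,B}|^2.$$
On a bad interval use $\|r-h\|_\nu^2\ge0$. Summing with weights $\pi_\nu$ gives (6). ■

**Lemma 7** *Suppose that $\tau^2\le\lambda/2$, that Step 1 does not reject, and that $\Gamma$ is as in Lemma 6. Suppose that every set of size $t\le\bar t$ has at most $K'(t)$ bad intervals. If (5) holds, and (4) holds with $K'$ in place of $K$, then $\widehat{\mathbf s}$ is the unique global minimizer.*

Proof: Let $\mathbf s$ be a global minimizer, with support $A$. By Lemma 5 its penalty is $\lambda|A|$. Since $L_n(\widehat{\mathbf s})\le\|r\|_n^2/2+\lambda k$, the set $B=A\cup S$ has size $t\le\bar t$. With $h_j=s_j-\widehat s_j$, we also have

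$$\|r-h\|_n^2-\|r\|_n^2+2\lambda(|A|-k)\le0.\tag{8}$$

If $A\supsetneq S$, then $t\ge k+1$. By (4) and (6), the left side of (8) exceeds $2\lambda\{t-k-t/(k+1)\}\ge0$.

If some $j$ lies in $S\setminus A$, then $h_j=-\widehat s_j$, $|A|\ge t-k$ and $t\ge k$. By (4)–(6), the left side exceeds
$$2\lambda\{k+1-t/(k+1)+t-2k\}\ge2\lambda/(k+1).$$

Both cases contradict (8). Hence $A=S$, and uniqueness of the least squares fit gives $\mathbf s=\widehat{\mathbf s}$. ■

**Lemma 8** *Assume (C1) and (C2), and let $E^*_\nu=G_\nu-\Sigma\otimes I$. For $|B|=t$ and $x>0$,*

$$P\Big\{\|E^*_{\nu,B}\|_{op}>C\Big(\sqrt{\tfrac{t+x}m}+\tfrac{t+x}m\Big)\Big\}\le2e^{-x}.\tag{9}$$

*Also $e(t)\le CNt^{q+1}m^{-q}$ for $t\le m$, and $\Delta\lesssim\sqrt N\,m^{-q}$ with probability tending to 1.*

Proof: We have $\mathbb EG_\nu=\Sigma\otimes I$, and regularity bounds $|\psi_\nu|$ on $I_\nu$. For a unit vector $\theta$, the variables $\theta^Tz_{i,B}$ are therefore independent centered Gaussians with bounded variances. Bernstein's inequality for their squares, applied on a $1/4$-net of size at most $9^{(p+1)t}$, gives (9). Integrating (9) for $\Sigma=I$ and using $\operatorname{tr}E^{2q}\le(p+1)t\|E\|_{op}^{2q}$ bounds $e(t)$.

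Let $T_w^*$ be $T_w$ computed from $E_\nu^*$. It has mean $\mu_w(\Sigma)$ and degree $4q$. It is a sum of $N$ independent terms with second moments $O(m^{-2q})$, so

$$\operatorname{Var}T_w^*\le CNm^{-2q}.\tag{10}$$

By (H) with $\gamma=\log d$ and Markov's inequality, $\max_w|T_w^*-\mu_w(\Sigma)|\lesssim\sqrt Nm^{-q}$ with probability tending to 1. In the same way, all entries of all $E_\nu^*$ are $\lesssim m^{-1/2}$ in absolute value, and the sample covariance has entrywise error $\lesssim n^{-1/2}$. Since $\Sigma$ is feasible in Step 2, $\|\Gamma-\Sigma\|_{\max}\lesssim n^{-1/2}$. Changing one factor at a time gives
$$|T_w-T_w^*|\lesssim Nn^{-1/2}m^{-q+1/2}=\sqrt N\,m^{-q}.$$

Finally, each $w$ involves a set $B$ of at most $2q$ covariates. The matrix square root is Lipschitz on matrices bounded below by $\kappa I$. Hence (7) and (9) give
$$|\mu_w(\Gamma)-\mu_w(\Sigma)|\le CNm^{-q}\|\Gamma-\Sigma\|_{\max}\lesssim\sqrt N\,m^{-q}.\qquad■$$

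**Lemma 9** *Assume (C1)–(C3) and take $S=A_0$. With probability tending to 1, Step 1 does not reject, each $\|\widehat s_j\|_n$ with $j\in A_0$ is bounded away from zero, and*
$$\|r-\varepsilon\|_n^2\lesssim1/m,\qquad\bar g\lesssim1/m,\qquad W(x)\lesssim x/N+1/m\quad\text{for all }x\ge0.$$

Proof: By (9) and a union bound, we may assume $\|E^*_{\nu,A_0\cup\{j\}}\|_{op}\le\kappa/2$ for all $\nu$ and $j$. The fits in Step 1 are then unique.

The approximation error $Y-f^0-\varepsilon$ has squared norm $\lesssim1/m$. So does the projection of $\varepsilon$ onto the oracle space, which has dimension $O(N)$. It follows that
$$\|r-\varepsilon\|_n^2\lesssim1/m,\qquad\sum_{j\in A_0}\|\widehat s_j-s_j^0\|_n^2\lesssim1/m.$$
Regularity and (C3) bound $\|s_j^0\|_n$ from below. The bound on $W$ follows because $\pi_\nu\le C/N$, the $s_j^0$ are bounded, and $\max_\nu\|\varepsilon\|_\nu^2\le2\sigma^2$ with probability tending to 1.

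Let $\Pi_j$ project onto the piecewise polynomials of degree $p$ multiplied by $X_j$. Then $\sum_\nu\pi_\nu|g_{\nu,j}|^2\le C\|\Pi_jr\|_n^2$. The chi-square tail bound gives $\max_j\|\Pi_j\varepsilon\|_n^2\le C(N+\log d)/n$ with probability tending to 1. Together with the bound on $r-\varepsilon$, this bounds $\bar g$. ■

For the next two lemmas, write an $M\times\ell$ standard Gaussian matrix as
$$\Xi=\sqrt M\,V(I+\Theta)^{1/2}O^T.$$
Here $V$ is a uniformly distributed orthonormal frame, $O$ is a Haar orthogonal matrix, $\Theta$ is diagonal, and the three are independent.

**Lemma 10** *Fix $q$. Suppose $\ell\to\infty$, $\ell/M\to0$ and $\ell^q/M^{q-1}\to\infty$. There is a diagonal matrix $\Theta'$, a measurable function of $\Theta$, such that*
$$\operatorname{tr}\Theta'^k=\operatorname{tr}\Theta^k\quad(1\le k<2q),\qquad|\operatorname{tr}\Theta'^k-\operatorname{tr}\Theta^k|\le C\quad(k\ge2q).$$
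*On an event of probability tending to 1, called success, $\|\Theta'\|_{op}\le1$ and $\Theta'$ has an entry equal to $-1$. Otherwise $\Theta'=\Theta$.*

Proof: Put $\rho=\sqrt{\ell/M}$, and let $x_1,\dots,x_\ell$ be the diagonal entries of $\Theta/\rho$. Fix $2q-1$ disjoint closed intervals of positive length in $(-2,2)$. Define success to mean that $\max_i|x_i|\le3$ and that each of these intervals contains at least $\ell'+2$ of the $x_i$, where $\ell'=\lfloor c\ell\rfloor$. For small $c>0$, this has probability tending to 1 by (DS) and (BY).

On success, choose a set $J_h$ of $\ell'$ indices from the $h$th interval, for each $h$. Choose two further indices, labelled 1 and 2. Replace $x_1$ and $x_2$ by $-1/\rho$ and $1/\rho$, and shift each $x_i$ with $i\in J_h$ by $y_h$. The first $2q-1$ traces are preserved exactly when, for $1\le k<2q$,

$$\frac1{\ell'}\sum_h\sum_{i\in J_h}\{(x_i+y_h)^k-x_i^k\}=\frac{x_1^k+x_2^k-\{1+(-1)^k\}\rho^{-k}}{\ell'}.\tag{11}$$

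Odd powers of $1/\rho$ cancel, so the right side is $O(\rho^{2-2q}/\ell)=o(1)$.

At $y=0$, the Jacobian of the left side has entries $(k/\ell')\sum_{i\in J_h}x_i^{k-1}$. By multilinearity, its determinant is $(2q-1)!$ times an average of Vandermonde determinants with one node in each fixed interval. These have the same sign and are bounded away from zero. All first and second derivatives are bounded for $|y|\le1$. The contraction argument of the inverse function theorem therefore gives a measurable solution of (11) with $|y|\le C\rho^{2-2q}/\ell$.

Multiply the new values by $\rho$ to obtain $\Theta'$. For $k\ge2q$, the two replacements change the $k$th trace by at most 4. The shifts change it by at most
$$\ell k4^{k-1}\rho^k|y|\le Ck(4\rho)^{k-2q+2},$$
which is bounded uniformly in $k$ once $\rho\le1/8$. ■

Define $\Xi'=\sqrt M\,V(I+\Theta')^{1/2}O^T$.

**Lemma 11** *In the setting of Lemma 10, there is $c_0>0$ with the following property. Let $D\ge1$ satisfy $D^{14}\le c_0\ell$ and $D^2\sqrt M\le c_0\ell$. Then every polynomial $f$ of degree at most $D$ in the entries of $t\le D+1$ columns satisfies*
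$$|\mathbb Ef(\Xi')-\mathbb Ef(\Xi)|\le C\big(D^2\sqrt M/\ell\big)^{2q}\{\mathbb Ef(\Xi)^2\}^{1/2}.$$

Proof: *Step 1: reduction to the Gram matrix.* Both laws are invariant under orthogonal transformations on either side. We may therefore use the first $t$ columns and average $f$ over transformations on the left, which does not increase its $L^2$ norm. An invariant polynomial is a polynomial in the inner products of the columns.

So we may take $f\in\mathcal P$, the space of polynomials of degree at most $D$ in the leading $t\times t$ block $R$ of
$$\Xi^T\Xi/M-I=O\Theta O^T.$$
Write $\|f\|^2=\mathbb Ef(R)^2$. Let $\mathcal E_\Theta f$ be the mean of $f(R)$ over $O$ with $\Theta$ fixed. Then $\mathbb E|\mathcal E_\Theta f|\le\|f\|$, and we must bound $\mathbb E(\mathcal E_{\Theta'}f-\mathcal E_\Theta f)$.

*Step 2: multiplication and differentiation.* Put $\partial_{jl}=\frac12(1+\delta_{jl})\,\partial/\partial R_{jl}$, so that $df=\sum_{j,l}\partial_{jl}f\,dR_{jl}$. We claim that, for $f\in\mathcal P$,

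$$\|R_{jl}f\|\le CDM^{-1/2}\|f\|,\qquad\|\partial_{jl}f\|\le CDM^{1/2}\|f\|.\tag{12}$$

Let $\nabla_{ij}=\partial/\partial\Xi_{ij}$. Its adjoint in Gaussian $L^2$ is $\nabla_{ij}^*=\Xi_{ij}-\nabla_{ij}$. For a polynomial $g$ of degree $k$ in $\Xi$, the Hermite expansion gives $\sum_{i,j}\|\nabla_{ij}g\|^2\le k\|g\|^2$. By the Cauchy–Schwarz inequality and duality, the operators
$$\sum_i\nabla_{ij}\nabla_{il},\qquad\sum_i\nabla_{ij}^*\nabla_{il}^*,\qquad\sum_i\nabla_{ij}^*\nabla_{il}$$
have norms at most $k\sqrt M$, $(k+2)\sqrt M$ and $k$ on such polynomials. Multiplication by $MR_{jl}$ is the operator
$$\sum_i(\nabla_{ij}\nabla_{il}+\nabla_{ij}^*\nabla_{il}^*+\nabla_{ij}^*\nabla_{il}+\nabla_{il}^*\nabla_{ij}).$$
Taking $k=2D$ proves the first bound in (12).

The chain rule gives
$$\sum_i(\nabla_{ij}+\nabla_{ij}^*)\nabla_{il}f=2\partial_{jl}f+2\sum_{h=1}^tR_{jh}\partial_{hl}f.$$
Let $J$ be the largest norm of the operators $\partial_{jl}$ on the finite-dimensional space $\mathcal P$. Then $J\le CD\sqrt M+CtDM^{-1/2}J$. For small $c_0$, the coefficient of $J$ on the right is at most $1/2$. This proves the second bound.

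*Step 3: replacing the Haar frame by a Gaussian one.* Let $Z$ be an $\ell\times t$ matrix with independent $N(0,1/\ell)$ entries, and let $H=(Z^TZ)^{1/2}$. Define an operator $\mathcal S$ on $\mathcal P$ by $\mathcal Sf(R)=\mathbb E_Hf(HRH)$. The frame $ZH^{-1}$ is uniform and independent of $H$. Hence, for every fixed diagonal $\Theta$,

$$\mathcal E_\Theta\mathcal Sf=\mathbb E_Zf(Z^T\Theta Z).\tag{13}$$

Put $\omega=2\|H-I\|_{op}+\|H-I\|_{op}^2$. By (DS), $\|\omega\|_{L^D}\le C\sqrt{D/\ell}$. Each entry of $HRH-R$ is a linear combination of the $t^2$ entries of $R$, with coefficients at most $\omega$ in absolute value.

Expand $f(HRH)$ about $R$. By (12), for fixed $H$ the term of order $k$ has norm at most $(Ct^4D^2\omega)^k\|f\|/k!$. Averaging over $H$ gives
$$\|\mathcal S-I\|\le\exp(CD^{13/2}\ell^{-1/2})-1\le1/2.$$
Thus $\mathcal S$ is invertible, and $\|\mathcal S\|\,\|\mathcal S^{-1}\|\le3$.

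*Step 4: comparison.* For a small symmetric matrix $\Omega$,
$$\mathbb E_Ze^{\operatorname{tr}(\Omega Z^T\Theta Z)}=\prod_i\det(I-2\Theta_{ii}\Omega/\ell)^{-1/2}=\exp\Big(\sum_{k\ge1}\frac{2^{k-1}}{k\ell^k}\operatorname{tr}\Theta^k\operatorname{tr}\Omega^k\Big).$$
Let $\partial=(\partial_{jl})$ and $\mathcal D_k=2^{k-1}\operatorname{tr}(\partial^k)/(k\ell^k)$. These operators commute and lower the degree. By Taylor's formula and (13),
$$\mathcal E_\Theta\mathcal Sf=\Big[\exp\Big(\sum_k\operatorname{tr}\Theta^k\,\mathcal D_k\Big)f\Big](0).$$
Write $\alpha_k=\operatorname{tr}\Theta'^k-\operatorname{tr}\Theta^k$, which vanishes for $k<2q$. It follows that
$$\mathcal E_{\Theta'}f=\mathcal E_\Theta\,\mathcal S\exp\Big(\sum_{k\ge2q}\alpha_k\mathcal D_k\Big)\mathcal S^{-1}f.$$

Expand the exponential. In each term, first bound the random coefficients by $|\alpha_k|\le C$. Then apply $\mathbb E|\mathcal E_\Theta g|\le\|g\|$ to the nonrandom polynomial that remains. This gives
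$$\mathbb E|\mathcal E_{\Theta'}f-\mathcal E_\Theta f|\le3\Big\{\exp\Big(C\sum_{k\ge2q}\|\mathcal D_k\|\Big)-1\Big\}\|f\|.$$
By (12), $\|\mathcal D_k\|\le(CD^2\sqrt M/\ell)^k$. Summing the geometric series completes the proof. ■

## Appendix D. Proof of Theorem 1

Take $S=A_0$ and $\Gamma=\Sigma$. By Lemma 9, $\|r\|_n^2\to\sigma^2$ in probability, so we may assume $\bar t\le C/\lambda$. Apply (9) with $x=3t\log d$ to all intervals and all sets of size $t\le C/\lambda$. The total failure probability is at most $2N\sum_{t\ge1}d^{-2t}\to0$. Since $\log d/(\lambda m)\to0$, none of these sets has a bad interval.

By Lemma 9 and $\lambda m\to\infty$, condition (4) holds with $K'=0$. Condition (5) holds because $\lambda\to0$. Lemma 7 now identifies the minimizer, and $L_n^*=\|r\|_n^2/2+\lambda d_0\to\sigma^2/2$. ■

## Appendix E. Proof of Theorem 2

Steps 1–4 involve least squares fits, one semidefinite program and $O(d^{2q})$ cycle sums, so the cost is polynomial. Part (i) follows from Lemmas 6 and 7.

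For (ii), the inequalities $b<u_q$ and $b<v_q$ say that $\lambda^{-q-1}m^{-q}$ and $\lambda^{-2q}m^{-q}N^{-1/2}$ decay polynomially in $n$. So does $1/(\lambda m)$. Hence, for some $c_1>0$ and all large $n$,

$$\frac tm+\frac{t^{q+1}}{m^q}+\frac{t^{2q}}{m^q\sqrt N}\le n^{-c_1}\lambda t\qquad(1\le t\le C/\lambda).\tag{14}$$

By Lemmas 8 and 9, with probability tending to 1, the left side of (4) is at most $n^{o(1)}$ times the left side of (14). Thus (4) holds. Condition (5) holds as in Appendix D. ■

## Appendix F. Proof of Theorem 3

*Construction.* The sequence $u_q$ increases to $1-a$, and $v_q$ decreases to $(1-a)/2$. Let $q$ be the first index with $u_q\ge v_q$. Then $q\ge2$ and
$$\zeta(a)=\max(u_{q-1},v_q)<1/2.$$
Choose $\eta>0$ with $\zeta(a)+\eta<\min(b,1/2)$, and put $\ell=\lceil n^{\zeta(a)+\eta}\rceil$.

Group the knot intervals into consecutive runs, each containing between $\lceil\log n\rceil$ and $2\lceil\log n\rceil$ intervals. The number $M$ of observations in a run is of order $m\log n$. Uniformly over runs,

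$$\frac\ell M\to0,\qquad\frac{\ell^q}{M^{q-1}}\to\infty,\qquad N\Big(\frac{\sqrt M}\ell\Big)^{4q}\le n^{-4q\eta+o(1)}.\tag{15}$$

Also $\lambda\ell\to0$ and $\ell^2/d\to0$.

Draw a uniformly random set $A$ of $\ell-1$ irrelevant covariates. Independently in each run, let the matrix with columns $\varepsilon/\sigma$ and $X_j$, $j\in A$, be a copy of $\Xi'$. Draw all other covariates independently from $N(0,1)$, and define $Y$ by (1). This is the distribution $Q$.

*Proof of (i).* In a successful run, some column of $O$ lies in the kernel of $\Xi'$. Its first coordinate is nonzero almost surely. Thus there are numbers $\gamma_j$ with
$$\varepsilon_i=\sum_{j\in A}\gamma_jX_{ij}\quad\text{throughout the run}.$$
Let $\phi$ be the sum of the B-splines supported in the run. It takes values in $[0,1]$, and it equals 1 on the run except in the first $p$ and last $p$ intervals. For $j\in A$, let $s_j$ be the sum of $\gamma_j\phi$ over the successful runs. Take $s_j=s_j^0$ on $A_0$ and $s_j=0$ elsewhere.

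The penalty of this solution is at most $\lambda(\ell+d_0)\to0$. Its residual is the approximation error plus the unfitted noise. By (C3), the approximation error has norm $o(1)$ unless $\|X_j\|_n^2>2$ for some $j\in A_0$. That event has probability exponentially small in $n$.

Let $\sigma^2\xi$ be the sum of squares of the unfitted noise in one run. On success, only $O(m)$ observations contribute. Each contributes at most $\Xi_{i1}'^2$ to $\xi$, and
$$\mathbb E(\Xi_{i1}'^2\mid\Theta)=1+\operatorname{tr}\Theta'/\ell\le2.$$
On failure, $\xi=\sum_i\Xi_{i1}^2$. The Cauchy–Schwarz inequality therefore gives
$$\mathbb E\xi\le Cm+CM\,P(\text{failure})^{1/2}=o(M).$$
In either case $\xi\le2M+\sum_i\Xi_{i1}^2$, so the variables $\xi/M$ are uniformly sub-exponential. There are $n^{a+o(1)}$ independent runs of comparable size, and Bernstein's inequality proves (i).

*Proof of (ii).* Let $D=\lfloor n^c\rfloor$, where $0<c<\min\{\eta/4,\ \zeta(a)/14,\ a/4\}$. Lemma 11 then applies in every run. Given $\mathbf U$, the function $F$ is a polynomial of degree at most $D$ in the $X_{ij}$ and $\varepsilon_i/\sigma$. Expand it in the orthonormal Hermite polynomials $H_\alpha$. By the Cauchy–Schwarz inequality, it suffices to show that

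$$\sum_{0<|\alpha|\le D}(\mathbb E_QH_\alpha)^2\le n^{-2c}.\tag{16}$$

Let $B$ be the set of covariates occurring in $\alpha$, so that $|B|\le D$. The mean of $H_\alpha$ given $A$ is zero unless $B\subset A$. If $B\subset A$, it is a product over runs of Hermite moments of $\Xi'$. These moments do not depend on $A$, because the columns of $\Xi'$ are exchangeable.

Fix $B$ and a run. Consider the Hermite polynomials of degrees $1,\dots,D$ in the noise column and the columns of $B$. By Lemma 11 and duality, the sum of their squared means under $\Xi'$ is at most
$$\chi=C\max_{\rm runs}\big(D^2\sqrt M/\ell\big)^{4q}.$$
Put $d'=d-d_0$. Since $Q(B\subset A)\le(\ell/d')^{|B|}$, the left side of (16) is at most
$$\sum_{t\ge0}\binom{d'}t\Big(\frac\ell{d'}\Big)^{2t}\{(1+\chi)^N-1\}\le e^{\ell^2/d'}\,(e^{N\chi}-1).$$
By (15), $N\chi\le n^{-2q\eta+o(1)}$. This proves (16). ■

## Appendix G. Proof of Theorem 4

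*The case $b<\zeta(a)$.* Choose $q$ attaining the maximum in (3). For irregular $\mathbf U$, set $F=1$. For regular $\mathbf U$, take $\Gamma=I$ and $r=Y-f^0$, which is linear in the data. List the polynomials
$$\sqrt m\,(\|r\|_n^2-\sigma^2),\qquad\|r\|_\nu^2,\qquad m\sum_\nu\pi_\nu|g_{\nu,j}|^2,\qquad\frac{m^q}{\sqrt N}\{T_w-\mu_w(I)\}$$
as $F_1,F_2,\dots$. There are $n^{O(1)}$ of them, each of degree at most $4q$.

Each has $L^2$ norm at most $n^{o(1)}$. For the first two kinds, this holds because the $r_i$ are independent centered Gaussians with variances $\sigma^2+O(n^{o(1)}/m)$. For the third, $\mathbb E|g_{\nu,j}|^2\lesssim1/m$ by (C3), and (H) applies. For the fourth, use (10).

Set $F=\sum_i(n^{-\eta}F_i)^{2k}$, where $\eta>0$ is small. By (H), $\mathbb EF^2\to0$ for a sufficiently large constant $k$.

Suppose $F<1$, so that all $|F_i|<n^\eta$. Let $A$ index the nonzero vectors $s_jX_j$ of a global minimizer. By Lemma 5, the penalty of this minimizer is $\lambda|A|$. If $|A|>\sigma^2/\lambda$, then $L_n^*>\sigma^2$. Otherwise apply Lemma 6 with $B=A\cup A_0$ and $h=\sum_js_jX_j-f^0$. By the bound on $e(t)$ and (14), the two subtracted terms in (6) total at most $Cn^{2\eta-c_1}\lambda|B|\le\lambda|B|$. Thus
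$$2L_n^*\ge\|r\|_n^2-\lambda d_0\ge\sigma^2-o(1),$$
and $F$ is a certificate for all large $n$.

*The case $b>\zeta(a)$.* Take $c<a/4$ from the proof of Theorem 3. Suppose that a certificate $F$ has degree at most $n^c/2$ along a subsequence. Choose regular values of $\mathbf U$ for which $\epsilon_n^2=\mathbb E(F^2\mid\mathbf U)\to0$. Theorem 3(ii), applied to $F$ and to $F^2$, together with (H), gives
$$|\mathbb E_QF|\le2\epsilon_n,\qquad\mathbb E_QF^2\le2\cdot3^{n^c}\epsilon_n^2.$$
By Theorem 3(i), $F\ge1$ outside an event of $Q$-probability at most $\exp(-n^{a/2})$. Hence
$$\mathbb E_QF\ge1-e^{-n^{a/2}}-\big(e^{-n^{a/2}}\,\mathbb E_QF^2\big)^{1/2}\to1,$$
a contradiction. Replacing $c$ by $c/2$ gives the stated bound. ■
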